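# Each Added Layer Extends the Long-Term Memory of Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks whose layers are linear in their own state range from Recurrent Arithmetic Circuits (RACs) to selective state-space models. Two RAC layers are known to model long-term dependencies far beyond the reach of one. For discrete inputs, general transitions and real-valued states, it has remained open whether every further layer brings an advantage that width cannot replace. We prove that it does.

For every $L$ we give a RAC with $L+1$ layers and 48 channels, over five letters, such that depth-$L$ RACs need width $T^{1/3-o(1)}$ even to correlate with its sign on sequences of length $T$. Weights and precision are unrestricted. Almost every RAC of that size is consequently as hard to realize exactly with $L$ layers. Polynomial lower bounds also hold for linear recurrent networks with ReLU gates. No fixed width suffices for any gates definable in an o-minimal structure, which includes the gates of Mamba and DeltaNet. For real-valued inputs we determine the width that compensates for one missing layer up to an absolute constant. Our main tool is a layer-wise measure of memory, which asks how well a network can do when its lowest layers are told nothing about the past.

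# 1 Introduction

Many successful sequence models are stacks of recurrent layers, each of which updates its state by an affine map chosen by the layers beneath it. Mamba [8] and DeltaNet [21] are built on this principle, which lets each layer be evaluated in parallel over time. So are the Recurrent Arithmetic Circuits of Levine, Sharir, Ziv and Shashua [11, 22], which were introduced to explain why deep recurrent networks have longer memory than shallow ones.

Those works measure memory by the Start-End separation rank, the rank of the network's function across the midpoint of the sequence. They prove that it is combinatorially larger for two layers than for one. In the hope of separating all depths from each other, they conjecture that it keeps growing with depth.

The rank cannot show that no fixed width replaces a layer, however. The output of a fixed RAC is a polynomial of degree $T^{O(1)}$ in its state at the midpoint, so its separation rank is polynomial in the sequence length $T$. By the theorem of [11, 22], two layers with enough channels and input features already exceed any given polynomial.

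Later work has separated depths under additional restrictions.

- Lizaire et al. [12] show that the polynomial degree of a bilinear recurrent network grows with depth. This concerns exact realization with real inputs that enter linearly. It does not apply to finite alphabets or to nonlinear gates.
- Shakerinava et al. [17] obtain a hierarchy for diagonal layers at finite precision from the word problems of solvable groups, and Heo et al. [9] develop a related Lie-algebraic view. One layer with general transitions solves every such word problem.
- Closest to us, Zubić, Li, Wang and Scaramuzza [23] treat general transitions with $p$-bit scalars. Composing $L+3$ tables of size $N$ with $L$ layers of width $R$ requires $R^2p=\Omega(N/L^3)$, whereas $L+4$ layers of width one suffice. This leaves a gap of four layers. It also gives no bound in exact arithmetic, which is the setting of RACs.

The basic question therefore remains: *does each additional layer let a recurrent network follow dependencies that no shallower network of fixed width can follow over long sequences?* We show that it does, for every depth, with exact real arithmetic, and on average over inputs.

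We take from [23] the table-composition task and the observation that a block of inputs acts on a layer through one affine map. Our induction is modelled on round elimination for pointer chasing [15], a method also used for Transformers [4]. That method needs messages with few bits, while one real number can identify an entire table. We overcome this by optimizing over states that the network may never reach. Counting sign patterns in place of bits is a familiar technique [2, 7], used for one-layer Transformers in [10]. Dimension arguments for real-valued messages go back to Abelson [1].

The rest of this chapter gives the necessary background. Chapter 2 introduces our measure of memory and presents the results. Appendix A contains the constructions, and Appendix B the deferred proofs.

## 1.1 Linear Recurrent Networks

A *linear recurrent network* with $L$ layers and $R$ channels per layer reads inputs $x^1,\dots,x^T$. It starts from fixed states $h^{0,l}\in\mathbb R^R$ and computes

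$$
h^{t,l}=A^{t,l}h^{t-1,l}+b^{t,l},\qquad
(A^{t,l},b^{t,l})=\Gamma^{t,l}\big(x^t;\,h^{t,1},\dots,h^{t,l-1}\big),
\tag{1}
$$

with output $y=Y(h^{T,1},\dots,h^{T,L})\in\mathbb R$.

The *gates* $\Gamma^{t,l}$ and the *readout* $Y$ may be nonlinear. They absorb embeddings, skip connections, normalization and feed-forward blocks. They may depend on $t$ and $T$, which accounts for arbitrary positional encodings. All arithmetic is exact.

A RAC is the special case

$$
h^{t,l}=\big(W^{\mathrm H,l}h^{t-1,l}\big)\odot\big(W^{\mathrm I,l}h^{t,l-1}\big),\qquad y=W^{\mathrm O}h^{T,L},
$$

where $h^{t,0}=\mathbf f(x^t)\in\mathbb R^M$ encodes the input and $\odot$ is the entrywise product.

Let $P$ be the number of entries that describe a composition of one layer's affine maps. Thus $P=R^2+R$ in general, and $P=2R$ for a *diagonal* network, in which all $A^{t,l}$ are diagonal.

Some restriction is needed for a lower bound. One channel can store a whole word in its digits, after which an arbitrary readout computes anything. We consider three classes.

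- **Piecewise polynomial networks.** For each input symbol, every gate and the readout can be evaluated in $K$ rounds of sign tests. Each round tests at most $\Delta$ polynomials, chosen according to the earlier outcomes. A polynomial map, chosen according to all the outcomes, then gives the value. All degrees are at most $\Delta$. RACs have $K=0$ and $\Delta=1$. ReLU gates with $K$ hidden layers of width $\Delta$ are included.

- **Stable networks.** For some $\Lambda\ge1$ we always have $\|A^{t,l}\|\le1$ and $\|b^{t,l}\|,\|h^{0,l}\|\le\Lambda$, and the gates and readout are $\Lambda$-Lipschitz in the states. Norms are Euclidean and operator norms.

- **Tame networks.** A *tame architecture* fixes $L$, $R$ and maps $\Gamma^l(\pi;\cdot)$, $Y(\pi;\cdot)$ that are definable in an o-minimal structure (Section 1.2). A network of this architecture may choose the real parameter vector $\pi$ freely for every time, layer and input symbol. Every fixed circuit built from arithmetic, comparisons, roots, $\exp$, $\log$ and $\operatorname{erf}$ is allowed [20]. This covers sigmoid, softplus, GELU, softmax and normalization.

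The *response* $\hat y$ of a piecewise polynomial or tame network is $\operatorname{sgn}y$. The response of a stable network is $y$ clipped to $[-1,1]$, so only this class is asked for a margin. The *correlation* of a network with a random label $\ell\in\{\pm1\}$ is $\mathbb E[\ell\,\hat y]$.

Throughout, $C$ and $O(\cdot)$ denote absolute constants unless stated otherwise, and $T\geq 2$.

## 1.2 Basic Concepts in Real Geometry

A *cell* of a finite set of polynomials is a connected component of a set on which each of them has a prescribed sign in $\{-1,0,1\}$.

**Fact 1** ([3, Chapter 7]). A set of $s\ge1$ polynomials of degree at most $D\ge1$ in $k$ variables has at most $(10sD)^k$ cells.

**Fact 2** (block elimination, [3, Section 14.1]). Take $s$ polynomials of degree at most $D\ge2$ in variables $(u,w)$, where $w\in\mathbb R^k$. There are $(sD)^{O(k)}$ polynomials in $u$, of degree $D^{O(k)}$, with the following property. The set of sign vectors that the original polynomials attain as $w$ varies is the same for all $u$ in any one cell of the new polynomials.

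A structure expanding the real field is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals. Definable sets are closed under Boolean operations and real quantifiers.

**Fact 3** ([6, Chapters 4 and 5]). In an o-minimal structure:

(a) If a nonempty open subset of $\mathbb R^N$ is covered by a definable family of finite sets indexed by $\mathbb R^n$, then $N\le n$.

(b) For each definable $S\subseteq\mathbb R^n\times\mathbb R^m$ there is $C_S$ such that, for any $N\ge2$ points $p_i\in\mathbb R^m$, the vector $(\mathbf 1[(\theta,p_i)\in S])_{i\le N}$ takes at most $N^{C_S}$ values as $\theta$ varies.

We also use the Vapnik–Chervonenkis inequality.

**Fact 4** ([5, Section 3]). Suppose a class of $[-1,1]$-valued functions on a finite probability space takes at most $\Pi$ value vectors on any $m$ points. Then there are $m$ points on which the average of every function in the class is within $2\sqrt{2\ln(2\Pi)/m}$ of its mean.

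# 2 Theoretical Analysis

Section 2.1 describes a memory task that $L+1$ narrow layers solve. Section 2.2 introduces a measure of how far $L$ layers can get with it. Section 2.3 derives the separations.

## 2.1 Chains of Dependent Recalls

Fix sizes $N_0,\dots,N_{L-1}\ge2$ and $N_L=2$, and write $\mathbb Z_N=\{0,\dots,N-1\}$. An *$L$-step chain* consists of a pointer $v_0\in\mathbb Z_{N_0}$ and tables $f_j:\mathbb Z_{N_{j-1}}\to\mathbb Z_{N_j}$ for $1\le j\le L$, all uniform and independent. The later pointers are $v_j=f_j(v_{j-1})$, and the label is $(-1)^{v_L}$. Thus the entry worth remembering in each table is determined by what was remembered from the previous one. The chain has *size $N$* if $N_0=\dots=N_{L-1}=N$.

A *block encoding* writes the chain as $L+1$ consecutive blocks of fixed lengths. Block $0$ is a function of $v_0$, and block $j\geq1$ is a function of $f_j$. Our lower bounds hold for every block encoding, so we may choose one that suits a RAC.

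**Claim 1.** *For every $L$ there is a RAC $y^*$ over five letters, with $L+1$ layers and 48 channels per layer, with the following property. For all sizes, $L$-step chains have a block encoding on which $|y^*-(-1)^{v_L}|\le\frac12$.*

*The rule that encodes block $j\ge1$ depends only on $N_{j-1},\dots,N_L$, and block $0$ can be padded to any greater length. For chains of size $N$, the unpadded length is $O(L^2N\log(LN))$.*

The proof is in Appendix A.1. A pointer is stored as a root of unity, a table is written as a polynomial, and each layer evaluates one polynomial by Horner's rule.

## 2.2 A Layer-wise Measure of Long-Term Memory

Fix a block encoding of $L$-step chains and a network with $L$ layers. Let $t_j$ be the time at which block $j$ ends. Put $\Omega_j=\mathbb R^R$, except that for a stable network $\Omega_j$ is the ball of radius $\Lambda(t_j+1)$. In either case, block $j$ maps $\Omega_{j-1}^L$ into $\Omega_j^L$.

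Suppose we put the network in an arbitrary state $h\in\Omega_j^L$ at time $t_j$, and declare the current pointer to be $v_j=v$. Define its *score*

$$
s_j(v,h)=\mathbb E_{f_{j+1},\dots,f_L}\big[(-1)^{v_L}\,\hat y\big].
$$

Split $h=(u,w)$, where $u$ holds the lowest $j$ layers and $w$ holds the rest, and set

$$
\sigma_j(v,u)=\sup_w s_j\big(v,(u,w)\big),\qquad
V_j=\sup_u\ \mathbb E_{v\in\mathbb Z_{N_j}}\,\sigma_j(v,u).
$$

We call $V_j$ the *blind correlation* after block $j$. It is the best correlation available when the lowest $j$ layers are set without seeing the pointer, and the other layers are set knowing it. The states need not be reachable.

At $j=0$ no layer is blind. At $j=L$ all layers are blind, and the label is an unbiased sign. Hence

$$
\text{correlation}\le V_0,\qquad V_L=0.
\tag{2}
$$

To compare consecutive values, consider triples $\theta=(u,A,b)$, where $u$ is a state of the lowest $j-1$ layers and $(A,b)$ is an affine map, diagonal if the network is. For a stable network we also require $u\in\Omega_j^{j-1}$, $\|A\|\le1$ and $\|b\|\le\Lambda(t_j-t_{j-1})$. A triple has at most

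$$
n=P+(L-1)R\le LP
$$

coordinates. Given points $h_v\in\Omega_{j-1}$ for $v\in\mathbb Z_{N_{j-1}}$, define an $N_{j-1}\times N_j$ matrix by

$$
U(\theta)_{v,v'}=\sigma_j\big(v',(u,Ah_v+b)\big).
\tag{3}
$$

**Claim 2.** *Suppose that, for every choice of the points $h_v$, all the matrices $U(\theta)$ lie within entrywise distance $\eta$ of a set of at most $e^{Q}$ matrices. Then*

$$
V_{j-1}\le V_j+2\eta+\sqrt{2Q/N_{j-1}}.
$$

*Proof.* Write $N=N_{j-1}$. Fix any state $u$ of the lowest $j-1$ layers at time $t_{j-1}$. For each $v$, fix any completion $(u,h_v,w_v)$, where $h_v$ is the state of layer $j$.

Run block $j$, with table $f$, from each of these $N$ states. By (1), the lowest $j-1$ layers follow the same trajectory in all the runs, ending in some $u_f$. The gates of layer $j$ are therefore also the same in all the runs. So layer $j$ ends in $A_fh_v+b_f$, where $(A_f,b_f)$ does not depend on $v$.

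Put $\theta_f=(u_f,A_f,b_f)$. The new pointer is $f(v)$, and replacing the layers above $j$ by their best values can only raise the score. Thus

$$
\mathbb E_v\,s_{j-1}\big(v,(u,h_v,w_v)\big)\le\mathbb E_f\,\mathbb E_v\,U(\theta_f)_{v,f(v)}.
\tag{4}
$$

Every row of $U(\theta_f)$ has average at most $V_j$, by the definition of $V_j$. For a matrix $U$, let

$$
Z_U(f)=\frac1N\sum_v\Big(U_{v,f(v)}-\mathbb E_{v'}U_{v,v'}\Big).
$$

The right side of (4) is then at most $V_j+2\eta+\mathbb E_f\max_U Z_U(f)$, where $U$ ranges over the approximating matrices. We may clip their entries to $[-1,1]$.

For fixed $U$, the summands are independent and centered, and each ranges over an interval of length at most $2$. Hoeffding's lemma gives $\mathbb E e^{\tau Z_U}\le e^{\tau^2/(2N)}$. By Jensen's inequality,

$$
\mathbb E\max_U Z_U\le\inf_{\tau>0}\Big(\frac Q\tau+\frac\tau{2N}\Big)=\sqrt{2Q/N}.
$$

Taking the supremum over $u$ and the completions proves the claim. ∎

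Each $\sigma_j$ is defined directly from the network by a single supremum. Its complexity therefore does not compound as we move through the blocks. This is why the exponents below do not deteriorate with depth.

**Claim 3.** *Consider any block encoding, of length $T$, of $L$-step chains of size $N$. If a network with $L$ layers has correlation $\varepsilon>0$ with the label, then:*

1. *$\varepsilon^2N\le C\,L^5\,PR\,(1+KL^2R)\log(TRN\Delta)$, if the network is piecewise polynomial.*
2. *$\varepsilon^2N\le C\,L^4\,P\log(TRN\Lambda)$, if the network is stable.*

The proof is in Appendices B.1 and B.2.

## 2.3 Analyzing the Effect of One More Layer

### 2.3.1 Separating Between Consecutive Depths

**Theorem 1.** *Let $L\ge1$, and let $y^*$ be the RAC of Claim 1, which has $L+1$ layers, 48 channels and weights independent of $T$.*

*Whenever $T\ge CL^2\log T$, there is a distribution $\mu_T$ on words of length $T$, supported where $|y^*|\ge\frac12$, such that every depth-$L$ network with correlation at least $\varepsilon>0$ with $\operatorname{sgn}y^*$ obeys the following bounds.*

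1. *If the network is piecewise polynomial, then*
$$
PR\,(1+KL^2R)\ \ge\ \frac{\varepsilon^2\,T}{C\,L^7\log^2(TR\Delta)}.
$$

2. *If the network is stable, then*
$$
P\ \ge\ \frac{\varepsilon^2\,T}{C\,L^6\log^2(TR\Lambda)}.
$$

*Moreover:*

3. *For every tame architecture of depth $L$, every $\varepsilon>0$ and all sufficiently large $T$, there is a distribution on words of length $T$, supported where $|y^*|\ge\frac12$, under which every network of that architecture has correlation at most $\varepsilon$ with $\operatorname{sgn}y^*$.*

For fixed $L$, $K$ and $\varepsilon$, and for $\Delta,\Lambda$ polynomial in $T$, the theorem gives these lower bounds on the width, up to logarithmic factors.

| Depth-$L$ network | General transitions | Diagonal transitions |
|---|---|---|
| Polynomial gates, including RACs | $T^{1/3}$ | $T^{1/2}$ |
| ReLU or other piecewise polynomial gates | $T^{1/4}$ | $T^{1/3}$ |
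| Stable | $T^{1/2}$ | $T$ |

A depth-$L$ RAC of width $R$ can thus follow $y^*$ for at most about $R^3$ time-steps, while one more layer of constant width follows it at every length. The bounds remain polynomial when $L$ is a small power of $T$.

The hierarchy does not rely on the multiplicative form of $y^*$. When the tables are simply listed in binary, $L+1$ layers with one channel each, $A=1$ and ReLU gates solve the task. Claim 3 applies to this encoding too, so it closes the four-layer gap in [23]. For this encoding the stable bound is optimal up to a logarithmic factor, for fixed $L$. Both constructions are in Appendix A.2.

*Proof sketch of Theorem 1.* By (2) and Claim 2, it suffices to cover the matrices (3) by $e^{o(N)}$ matrices. A score is an average over exponentially many continuations of the input, and we replace it by an average over polynomially many. Block elimination then removes the upper layers, at the cost of a factor $LR$ in the logarithm of the degree. What remains is a count of cells in the $n$ coordinates of $\theta$. For stable networks a grid on $\theta$ suffices. For tame networks we use Fact 3(b), and make each table much larger than all later ones. The full proof is in Appendix B. ∎

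The separation between depths one and two in [11, 22] holds for almost all weights. The same is true at every depth.

**Corollary 1.** *Consider RACs with $L+1$ layers, a fixed width of at least 48, and $M\ge5$ linearly independent input features. For all weights and initial states outside a set of Lebesgue measure zero, the following holds for every $T$. If the function computed after $T$ steps is realized by a depth-$L$ RAC of width $R$, with any input encoding, or is a pointwise limit of such functions, then*

$$
R\ \ge\ \Big(\frac{T}{C\,L^7\log^2T}\Big)^{1/3}.
$$

The proof is in Appendix B.4.

### 2.3.2 The Exact Price of a Layer for Real Inputs

For real inputs we obtain matching bounds, with no limit on the size of the gates. Let the input be a number $z_0$, followed by the coefficients of real polynomials $q_1,\dots,q_L$ of degree less than $N$, each listed from highest to lowest. Each of these $L+1$ blocks ends with a separator $\#$, so $T=2+L(N+1)$. Put

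$$
F=q_L(q_{L-1}(\cdots q_1(z_0)\cdots)).
$$

A network *decides* $F$ if, on all such inputs, $y>0$ exactly when $F>0$.

**Theorem 2.** *One RAC with $L+1$ layers and 48 channels computes $F$ for all $N$. For $N\ge\max\{2,L\}$, consider depth-$L$ networks whose gates and readout are definable in an o-minimal structure, jointly in the input and the states. The least width of such a network that decides $F$ is*

1. *$\Theta(\min\{\sqrt N,\ N/L\})$ with general transitions,*
2. *$\Theta(N/L)$ with diagonal transitions.*

*Proof.* The RAC and the upper bounds are constructed in Appendices A.1 and A.2. For the lower bounds we show that $n=P+(L-1)R\ge N-1$. This reads $R(R+L)\ge N-1$ in the general case and $(L+1)R\ge N-1$ in the diagonal case. Suppose that $n<N-1$.

For $j<L$, say that a state *represents* $z\in\mathbb R$ after block $j$ if the following holds for all $q_{j+1},\dots,q_L$: the network continued from this state gives $y>0$ exactly when $q_L(\cdots q_{j+1}(z)\cdots)>0$. For a state $u$ of the lowest $j$ layers, let $S_j(u)$ be the set of all $z$ represented by some completion of $u$. These sets form a definable family.

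We show by induction that, for each $j<L$, some $S_j(u)$ is infinite. For $j=0$ the set is all of $\mathbb R$, because the network decides $F$.

Suppose $S_{j-1}(u)$ is infinite. Choose distinct numbers $\zeta_1,\dots,\zeta_N$ in it, represented by states $(u,h_v,w_v)$. Run block $j$ with a polynomial $q$ from each of these states. The resulting states represent $q(\zeta_v)$. As in Claim 2, there is one triple $\theta_q=(u_q,A_q,b_q)$ for which

$$
\big(q(\zeta_1),\dots,q(\zeta_N)\big)\in\prod_{v=1}^N S_j\big(u_q,A_qh_v+b_q\big).
$$

By interpolation, the left side ranges over all of $\mathbb R^N$. If every $S_j(\cdot)$ were finite, Fact 3(a) would give $N\le n$. This completes the induction.

By o-minimality, some $S_{L-1}(u)$ contains an open interval $I$. Each $z\in I$ is represented by a state $(u,h_z)$. After a last block with polynomial $q$, this state becomes $(u_q,A_qh_z+b_q)$. Hence $\theta_q$ determines the set $\{z\in I:q(z)>0\}$.

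Take $q(z)=\prod_{i=1}^{N-1}(z-r_i)$ with $r_1<\dots<r_{N-1}$ in $I$. Its positivity set in $I$ determines its roots. So $(r_1,\dots,r_{N-1})\mapsto\theta_q$ is a definable injection on an open set. Applying Fact 3(a) to its fibers gives $N-1\le n$, a contradiction. ∎

### 2.3.3 Comparison with Nonlinear Recurrence

Linearity in the state is essential to these results. A stack of $L$ ReLU or tanh recurrent layers can be simulated by one layer of width $LR$, if the output may be delayed by $L-1$ steps [19]. In fact, one nonlinear layer follows chains with any number of steps.

**Corollary 2.** *There is a one-layer ReLU recurrent network of constant width, over six letters, with the following property. Every piecewise polynomial linear recurrent network with $K=O(1)$ and $\Delta=T^{O(1)}$ that has the same sign on all words of length $T$ satisfies*

$$
L^2R\ge T^{1/4-o(1)}.
$$

The proof is in Appendix B.5. Merrill et al. [13] separate nonlinear from linear recurrence under assumptions from complexity theory. Corollary 2 needs no such assumption and no bound on precision. It excludes networks whose depth and width are both $T^{o(1)}$, although it does not exclude arbitrary polynomial width.

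# 3 Conclusion

We have shown that every layer of a linear recurrent network contributes something that no fixed width can replace. This holds over a finite alphabet, on average over inputs, and with exact real states. For RACs it also holds for almost all weights, in the sense of exact realization. The cause is that a layer acts on a long block through one affine map, which is chosen without access to the layer's own state. Unless the layer is wide, that map cannot serve all the values the state might take.

Two quantitative questions remain. First, for polynomial gates on a finite alphabet we obtain the exponent $1/3$, against $1/2$ for stable networks and for real inputs. The loss comes from block elimination, and we do not know whether it is necessary. Second, a gap larger than linear in $T$ is impossible when the readout may be arbitrarily large, since $T$ channels store the input. RACs have a linear readout, and for them a superpolynomial gap between consecutive depths $L\geq2$ on a fixed alphabet remains open.

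# Appendix A: Constructions

## A.1 The Deep Recurrent Arithmetic Circuit

**An evaluation machine.** Consider two complex registers, an argument $z$ and an accumulator $a$, with initial values $z=1$ and $a=0$. The separator $\#$ performs $(z,a)\leftarrow(a,0)$. Every other symbol performs $a\leftarrow(\alpha+\beta z)a+\gamma$, with the constants below. The flag $\delta$ marks the separator.

| Symbol | $\alpha$ | $\beta$ | $\gamma$ | $\delta$ |
|---|---|---|---|---|
| `mul` | $0$ | $1$ | $0$ | $0$ |
| `rot` | $\mathrm i$ | $0$ | $0$ | $0$ |
| `half` | $1/2$ | $0$ | $0$ | $0$ |
| `inc` | $1$ | $0$ | $1$ | $0$ |
| $\#$ | $0$ | $0$ | $0$ | $1$ |
| $c\in\mathbb R$ | $0$ | $1$ | $c$ | $0$ |

Claim 1 uses the first five rows, and Theorem 2 uses the last two. The input consists of blocks $0,\dots,L$, each ending in $\#$. Let $z_j$ be the argument after block $j$, and put $z_{-1}=1$. On the inputs of Theorem 2 the machine performs Horner's rule, so $z_L=F$.

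**Simulation by $L+1$ layers.** Layer $j+1$ receives a vector $e$ at every step. We maintain the invariant that $e=(0,0,0,0,0,1)$ before block $j$, and that from the start of block $j$ onward

$$
e=(\nu,\alpha,\beta,\gamma,\delta,1),\qquad \nu=\alpha+\beta z_{j-1}.
$$

For $j=0$, this vector is a linear function of the input encoding. That is immediate for five letters with linearly independent encodings. For real inputs, take $\mathbf f(c)=(1,c,0)$ and $\mathbf f(\#)=(0,0,1)$.

The layer keeps $a,r\in\mathbb C$ and a flag $\varphi$, all initially zero, together with the constant $1$. Using the old values and the entries of $e$, it computes

$$
a\leftarrow\nu a+\gamma(1-\varphi),\qquad r\leftarrow r+\delta a,\qquad\varphi\leftarrow\varphi+\delta(1-\varphi),
$$

and it sends the next layer

$$
e'=(\alpha\varphi+\beta r,\ \alpha\varphi,\ \beta\varphi,\ \gamma\varphi,\ \delta\varphi,\ 1).
$$

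Nothing changes before block $j$. During that block, $a$ follows the machine's accumulator and $e'=(0,0,0,0,0,1)$. The separator sets $(a,r,\varphi)=(0,z_j,1)$, and these values never change again. So $e'$ satisfies the invariant for $j+1$.

The new values and $e'$ are bilinear in the 6 real coordinates of $(a,r,\varphi,1)$ and the 8 real coordinates of $e$. Let the 48 channels of the layer be the pairwise products of these coordinates. Then the new values and $e'$ are linear in the channels. These linear maps are absorbed into the layer's matrix $W^{\mathrm H}$ and the next layer's matrix $W^{\mathrm I}$. In the initial state, the channel $1\cdot1$ equals one and the others vanish. The output is $\operatorname{Re}r$ in the top layer, which equals $\operatorname{Re}z_L$.

This gives the RAC of Theorem 2. For Claim 1 it remains to encode the tables. Write $\omega_N=e^{2\pi\mathrm i/N}$.

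**Lemma 1.** *Let $N,B\ge1$, and let $g$ map $\mathbb Z_N$ to the unit circle. There is a word of length $B(11N+1)$ over* `mul`, `rot`, `half`, `inc` *that takes $a=0$ to a polynomial $q(z)$ with*

$$
|q(z)-g(v)|\le 2N2^{-B}+4BN^2\,|z-\omega_N^v|\qquad\text{whenever }|z-\omega_N^v|\le\frac1{BN}.
$$

*Proof.* By Fourier inversion, $g(v)=\sum_{k<N}c_k\omega_N^{vk}$ with $|c_k|\le1$. Choose digits $d_{k,m}\in\{\pm1\pm\mathrm i\}$ such that

$$
\Big|c_k-\sum_{m=1}^B2^{-m}d_{k,m}\Big|\le\sqrt2\,2^{-B}.
$$

For $0\le p\le3$, the five-letter word $\mathtt{rot}^{4-p}\,\mathtt{inc}\,\mathtt{rot}^{p}$ adds $\mathrm i^p$ to $a$. So ten letters add any digit.

For $m=B,\dots,1$, do the following: for $k=N-1,\dots,0$, apply `mul` and add $d_{k,m}$; after this inner loop, apply `half`. The result is

$$
q(z)=\sum_{m=1}^B2^{-m}z^{N(m-1)}\sum_{k<N}d_{k,m}z^k.
$$

At $z=\omega_N^v$ we have $z^N=1$, so the error is at most $\sqrt2N2^{-B}$. The degree of $q$ is less than $BN$, and the absolute values of its coefficients sum to at most $\sqrt2N$. Hence $|q'|\le\sqrt2\,e\,BN^2\le4BN^2$ on the disc of radius $1+1/(BN)$. ∎

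*Proof of Claim 1.* Regard $v_0$ as a table $f_0$ on a domain of size $N_{-1}=1$. Put $\eta_L=\frac12$, and for $j=L,\dots,0$ define

$$
B_j=\Big\lceil\log_2\frac{4N_{j-1}}{\eta_j}\Big\rceil,\qquad\eta_{j-1}=\frac{\eta_j}{8B_jN_{j-1}^2}.
$$

Let block $j$ be the word of Lemma 1 for $g(v)=\omega_{N_j}^{f_j(v)}$ and $B=B_j$, followed by $\#$. By induction, Lemma 1 gives $|z_j-\omega_{N_j}^{v_j}|\le\eta_j$. For $j=L$ this is the required accuracy.

The rule for block $j$ depends only on $N_{j-1},\dots,N_L$. Extra letters `rot` at the start of block $0$ have no effect. For chains of size $N$ we have $B_L=O(\log N)$ and $B_{j-1}\le B_j+\log_2(16B_jN^2)$. Thus every $B_j$ is $O(L\log(LN))$, which gives the stated length. ∎

## A.2 Matching Upper Bounds

**Real inputs.** We give the upper bounds of Theorem 2. Both use polynomial gates.

For a diagonal network, layer $1$ stores $z_0$. For $1\le j<L$, layer $j+1$ computes $z_j=q_j(z_{j-1})$ in one channel by Horner's rule. The $N$ coefficients of $q_L$ are stored in further channels, spread evenly over the $L$ layers, and the readout evaluates $q_L(z_{L-1})$. The width is $\lceil N/L\rceil+1$.

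For general transitions we can also split a polynomial in the manner of [16]. Let $k=\lceil\sqrt N\rceil$. On the first input, layer $1$ writes $(1,z_0,\dots,z_0^{k-1})$ into $k$ channels. On reading the coefficient $c_{mk+i}$ of $q_1$, where $0\le i<k$, it adds $c_{mk+i}z_0^i$ to the $m$-th of $k$ accumulators. This update is linear in the state.

Afterwards $z_1$ is a polynomial in the state of layer $1$, so it is available to the higher gates and to the readout. For $2\le j\le L$, layer $j$ computes $z_j$ by Horner's rule. The width is $2k$.

**Tables listed in binary.** Let $N$ be a power of $4$. Encode a chain of size $N$ by listing the bits of $v_0$ and then the bits of every table entry.

Layer $1$ adds up the weighted bits of $v_0$. When bit $i$ of $f_j(v)$ is read, layer $j+1$ adds $2^i\gamma$ to its single channel, where

$$
\gamma=x^t\max\{0,\,1-|h^{t,j}-v|\}.
$$

After block $j$ this channel holds $v_j$. So $L+1$ layers solve the task with $A=1$, ReLU gates and $\Lambda=O(N)$. This is essentially the construction of [23].

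To save a layer, discard layer $L+1$. A diagonal network can store $f_L$ in $N$ extra channels of layer $L$.

With general transitions, write $v_{L-1}=m\sqrt N+m'$ with $0\le m,m'<\sqrt N$. Give layer $L$ a register in $\mathbb R^{\sqrt N}$, initially the basis vector $e_0$, and $\sqrt N$ accumulators. Whenever this layer adds $2^i\gamma$ with $2^i\ge\sqrt N$, it applies $(1-\gamma)I+\gamma S^{2^i/\sqrt N}$ to the register, where $S$ is the cyclic shift. (If $L=1$, take $\gamma=x^t$.) The register ends as $e_m$.

On reading the bit $f_L(p\sqrt N+p')$, the layer multiplies it by $1/T$ and by coordinate $p$ of the register, and adds the result to accumulator $p'$. It then divides its whole state by $1+1/T$, so that $\|A\|\le1$. The accumulators end as a fixed multiple, at least $1/(eT)$, of the row $f_L(m\sqrt N+\cdot)$.

In both networks, final states with different labels are at distance at least $1/(eT)$. An $O(T)$-Lipschitz readout therefore returns the label. Both networks are stable with $\Lambda=O(T)$ and have $P=O(N)$, matching Claim 3(2).

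# Appendix B: Deferred Proofs

## B.1 Proof of Claim 3 for Piecewise Polynomial Networks

Put $d=LR$ and $\lambda=\log(TRN\Delta)$.

**Lemma 2.** *Fix the inputs after time $t_j$. As a function of the state $h\in\mathbb R^d$ at time $t_j$, the response is determined by the signs of at most $2^c$ polynomials of degree at most $2^c$, where*

$$
c=C\,L(1+KL^2R)\lambda.
$$

*Proof.* Evaluate the network layer by layer, treating all time-steps of a layer together. The gates of layer $1$ do not depend on $h$.

Once the outcomes of all tests in layers up to $l$ are fixed, the states of these layers are polynomials in $h$ of some degree at most $D_l$. We can take $D_1=1$ and $D_l=1+T\Delta D_{l-1}$. So all tested polynomials, and the output, have degree at most $D=(2T\Delta)^L$.

Including the readout, there are at most $KL$ rounds, each with at most $T\Delta$ tests. By Fact 1, each round multiplies the number of attainable histories of outcomes by at most $(10T\Delta D)^d$.

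Collect the polynomials tested along every attainable history, together with the output polynomial of each history. Their signs determine the response. Their number is at most $(KLT\Delta+1)(10T\Delta D)^{dKL}\le2^c$. ∎

Fix $j$. We verify the hypothesis of Claim 2 in three steps.

*Sampling the future.* Fix $v'\in\mathbb Z_{N_j}$. Each state $h$ defines a function $(-1)^{v_L}\hat y$ of the remaining tables, with mean $s_j(v',h)$. By Lemma 2 and Fact 1, these functions take at most $(10m4^c)^d$ value vectors on any $m$ continuations.

Apply Fact 4 with $m=\lceil C(Ndc)^3\rceil$. It gives $m$ continuations whose average $\tilde s(v',h)$ is within $1/N$ of $s_j(v',h)$ for *all* $h\in\mathbb R^d$. Since $\log m=O(c)$, the function $\tilde s(v',\cdot)$ is determined by the signs of $2^{O(c)}$ polynomials of degree at most $2^c$.

*Eliminating the upper layers.* Let $\tilde\sigma(v',u)=\sup_w\tilde s(v',(u,w))$. This is within $1/N$ of $\sigma_j(v',u)$, and it depends only on which sign vectors are attained as $w$ varies. By Fact 2, it is constant on the cells of a set $\mathcal P_{v'}$ of $2^{O(dc)}$ polynomials of degree $2^{O(dc)}$. For $j=L$ there is nothing to eliminate, and the same conclusion holds.

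*Counting matrices.* Fix the points $h_v$. For all pairs $v,v'$, compose the polynomials in $\mathcal P_{v'}$ with the linear map $\theta\mapsto(u,Ah_v+b)$. This gives $N^22^{O(dc)}$ polynomials of degree $2^{O(dc)}$ in at most $n$ variables.

Each of their cells is connected, so each of these linear maps sends it into a single cell of $\mathcal P_{v'}$. The matrix (3), with $\tilde\sigma$ in place of $\sigma_j$, is therefore constant on each cell. By Fact 1 it takes at most $2^{O(ndc)}$ values.

Claim 2 now applies with $\eta=1/N$ and

$$
Q=O(ndc)=O\big(L^3PR\,(1+KL^2R)\lambda\big).
$$

Summing over $j=1,\dots,L$ and using (2) gives $\varepsilon=O(L\sqrt{Q/N})$. This is Claim 3(1). ∎

## B.2 Proof of Claim 3 for Stable Networks

Run the same continuation from two states of $\Omega_j^L$ at distance $\delta$. In both runs, every layer has norm at most $2\Lambda T$ at all times. Let $\delta_l$ be the largest distance between the two states of layer $l$.

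The transitions do not expand distances, and the gates are $\Lambda$-Lipschitz. Hence

$$
\delta_l\le\delta+T(2\Lambda^2T+\Lambda)(\delta_1+\dots+\delta_{l-1}).
$$

It follows that $\sum_l\delta_l\le(5\Lambda^2T^2)^L\delta$. The response is therefore $\Lambda'$-Lipschitz in the starting state, where $\Lambda'=\Lambda(5\Lambda^2T^2)^L$. Averages and suprema preserve this constant, so each $\sigma_j(v',\cdot)$ is $\Lambda'$-Lipschitz.

Every coordinate of $\theta$ has absolute value at most $2\Lambda T$. Changing each coordinate by at most $\rho$ moves $(u,Ah_v+b)$ by at most $4LR\Lambda T\rho$.

Divide the range of $\theta$ into cubes of side $\rho=1/(4LR\Lambda T\Lambda'N)$, and choose one triple from each cube that contains one. This verifies the hypothesis of Claim 2 with $\eta=1/N$ and

$$
Q=O\big(nL\log(TRN\Lambda)\big)=O\big(L^2P\log(TRN\Lambda)\big).
$$

Summing over $j$ and using (2) proves Claim 3(2). ∎

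## B.3 Proof of Theorem 1

For items 1 and 2, use the encoding of Claim 1 with $N=\Theta(T/(L^2\log T))$, padded to length $T$. Let $\mu_T$ be the law of the encoded chain. On its support, $|y^*|\ge\frac12$ and $\operatorname{sgn}y^*$ is the label. Substituting $N$ into Claim 3 gives both bounds.

For item 3, use the same encoding, but choose the sizes backward, starting from $N_L=2$. Suppose $N_j,\dots,N_L$ have been chosen. They determine the finitely many words that can follow block $j$.

The score $s_j(v',h)$ is an average of finitely many signs. It is definable in $h$ and in the parameters $\pi$ used after block $j$, and it takes values in a fixed finite set. The same is true of $\sigma_j$.

Thus, for each $v'$ and each possible value $\xi$, the condition

$$
\sigma_j\big(v',(u,Ah+b)\big)=\xi
$$

is a definable relation between $\theta$ and $(h,\pi)$. These finitely many relations depend only on the architecture and on $N_j,\dots,N_L$.

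By Fact 3(b), the matrix (3) takes at most $N_{j-1}^{C_j}$ values. The exponent $C_j$ does not depend on $N_{j-1}$, on the points $h_v$, or on the parameters. Choose $N_{j-1}$ so large that

$$
\sqrt{2C_j\ln N_{j-1}/N_{j-1}}\le\varepsilon/L.
$$

Claim 2, with $\eta=0$, gives $V_{j-1}\le V_j+\varepsilon/L$. By (2), the correlation is at most $\varepsilon$. None of these choices depends on the length of block $0$, so padding gives the result for all large $T$. ∎

## B.4 Proof of Corollary 1

The features are linearly independent, so there are five inputs whose encodings are linearly independent. Restrict every function to words over these inputs. This gives a *grid tensor* in $\mathbb R^{5^T}$, as in [11, 22]. Some choice of the deep network's weights gives the grid tensor of $y^*$.

Fix $T$ and a width $R\ge1$ below the stated bound. If the constant is large enough, this forces $T$ into the range of Theorem 1. On the five inputs, any encoding can be absorbed into $W^{\mathrm I,1}$. The grid tensors of depth-$L$, width-$R$ RACs therefore lie in the image of one polynomial map of the weights and initial states.

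Allow these parameters to be complex, and let $\mathcal V\subseteq\mathbb C^{5^T}$ be the Euclidean closure of the image. The Euclidean closure of the image of a complex polynomial map is an algebraic variety [14, Chapter 2].

Suppose the grid tensor of $y^*$ lay in $\mathcal V$. Then some complex RAC of depth $L$ and width $R$ would be within $\frac14$ of $y^*$ on every word. Its real part would have the sign of $y^*$ on the support of $\mu_T$. But this real part is computed by a real network of the form (1) with width $2R$, $K=0$ and $\Delta=1$. This contradicts Theorem 1(1) with $\varepsilon=1$.

So some polynomial vanishes on $\mathcal V$ but not at the grid tensor of $y^*$. Compose it with the map from the deep network's parameters to its grid tensor. The result is a nonzero polynomial, and its real zero set has measure zero. Outside this set, the grid tensor is not in $\mathcal V$. A union over the countably many pairs $(T,R)$ completes the proof. ∎

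## B.5 Proof of Corollary 2

We use a register machine in the style of [18]. It has registers $p,k,e,r\in[0,1]$, initially zero, and six instructions.

| Instruction | Effect |
|---|---|
| a bit $x\in\{0,1\}$ | $k\leftarrow(k+x)/2$ |
| `cmp` | $e\leftarrow\lvert p-k\rvert$, then $k\leftarrow0$ |
| `amp` | $e\leftarrow\min\{1,2e\}$ |
| `put` | $r\leftarrow\max\{r,k-e\}$, then $k\leftarrow0$ |
| $\#$ | $p\leftarrow r$, then $r\leftarrow0$ |

Let $N=2^m$. Starting from $k=0$, a sequence of $m$ bits loads any $v/N$ with $v\in\mathbb Z_N$ into $k$.

Block $0$ loads $v_0/N$ and applies `put` and $\#$. Block $j$ does the following for each $v$: it loads $v/N$, applies `cmp`, applies `amp` $m$ times, loads $f_j(v)/N$, and applies `put`. The block ends with $\#$.

At each `put` in block $j$ we have $e=0$ if $v=v_{j-1}$, and $e=1$ otherwise. So the block ends with $p=v_j/N$. In the last block, load $f_L(v)/2$ instead. Then $1-4p$ is the label.

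Each instruction is a continuous piecewise linear map of $[0,1]^4$ into itself. A fixed feed-forward ReLU network, with some number $K_0$ of layers, therefore maps the registers and a one-hot instruction to the new registers. Place all its units in one recurrent layer, and feed its output units back to its first layer. The registers at time $t+K_0$ are then the result of applying instruction $x^{t+1}$ to the registers at time $t$. Writing each instruction $K_0$ times executes the program.

As the initial state, take the activations for zero registers and the instruction `amp`. This state is stationary under `amp`, so block $0$ can be padded freely.

We may assume $L,R\le T^{1/4}$. We then have a block encoding of length $T$ of $L$-step chains of size $N=\Theta(T/(L\log T))$, and the ReLU network does not depend on $L$ or $N$. Claim 3(1), with $\varepsilon=1$ and $P\le2R^2$, gives $T=O(L^8R^4\log^2T)$. ∎
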